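\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

\title[A Topological Characterization of Hidden Convexity]{A Topological Characterization of Hidden Convexity for Localizing Classes of Functions and Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when hidden convexity holds throughout a class of functions, for any number of constraints. Let $\CC$ be a convex cone of continuous functions on a compact metric space. Assume that $\CC$ contains the constants and that its strict sublevel sets form a base of the topology. We prove that the upper image of every $k+1$ members of $\CC$ is convex if and only if all these sublevel sets are $(k-1)$-connected. This is also equivalent to the absence of nonglobal local minimizers for maxima of $k$ members, and to the uniqueness of all Lagrangian minimizers after a suitable arbitrarily small perturbation. No quadratic structure, smoothness or finite dimension is assumed. For such classes we deduce a Helly-type theorem in $\R^n$ and, for smooth classes containing the affine functions, a Morse index test on closed manifolds. We also find, for every real flag manifold in its standard embeddings, the largest number of linear functions whose joint range is always convex.
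\end{abstract}

\keywords{Hidden convexity, Upper image, Joint range, S-lemma, Higher connectivity}
\subjclass[2020]{90C26, 49K35, 52A20, 55M15, 15A60}

\maketitle

\section{Introduction}

A nonconvex optimization problem can behave like a convex one because the values of its data fill a convex set. For real functions $f_1,\ldots,f_m$ on a set $X$, the relevant object is the upper image
$$
{\rm U}(f_1,\ldots,f_m):=\{(f_1(x),\ldots,f_m(x)):\ x\in X\}+\R^m_+ .
$$
Its convexity yields minimax equalities, strong duality and the S-lemma \cite{Fan,PT}.

The classical results in this area concern a whole class of functions and hold up to a threshold on $m$. On the unit sphere, the threshold is two for real quadratic forms, three for Hermitian forms, and five for quaternionic forms; see \cite{Dines,Brickman,AP}. Tuan and Huy \cite{TH} recently settled the next homogeneous case: three quadratic forms on $\R^n$ have a convex upper image exactly when they have a nontrivial nonnegative combination that is positive semidefinite, or a common negative direction. Related theorems hold for linear functions on rotation groups \cite{RSW}, Stiefel manifolds \cite{SX}, and other group orbits \cite{AT,LT,Tam}. This raises a general question. What property of a class of functions determines its threshold?

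Several sufficient conditions are topological. Minimax theorems based on connectedness go back to Wu \cite{Wu}; see also \cite{Konig}. Horvath \cite{Horvath} replaced convex sets by contractible ones. More recently, Chandrasekaran, Duff, Rodriguez and Shu \cite{CDRS} derived many hidden convexity theorems from a continuous choice of optimizers of the Lagrangian. Much less is known in the converse direction. Kindler \cite{Kindler} has a necessary and sufficient condition for intersection theorems, but there the topologies may be chosen to suit the problem.

In this paper we prove a converse for the given topology. Let $X$ be a nonempty compact metric space. By a \emph{class} on $X$ we mean a convex cone $\CC$ of continuous real functions that contains all constants. We write $[f<0]:=\{x\in X: f(x)<0\}$ and call $\CC$ \emph{localizing} if the sets $[f<0]$, $f\in\CC$, form a base of the topology of $X$. This says that a trust region can be imposed by one constraint from the class. It holds, for instance, if $X\subset\R^n$ and $\CC$ contains the functions $\|x-a\|^2$, $a\in X$.

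Our main result, Theorem~\ref{thm_main}, states that for a localizing class and any $k\ge1$,
$$
{\rm U}(f_0,\ldots,f_k)\text{ is convex for all }f_i\in\CC
\quad\Longleftrightarrow\quad
[f<0]\text{ is $(k-1)$-connected for all }f\in\CC .
$$
The right-hand side involves one function at a time. It holds if and only if every system of $k$ strict inequalities from $\CC$ has a connected solution set, and if and only if no maximum of $k$ members of $\CC$ has a nonglobal local minimizer. It is also equivalent to the existence of unique, hence continuous, Lagrangian minimizers after a small perturbation. Thus, for localizing classes, the mechanism of \cite{CDRS} is necessary as well as sufficient.

The sufficiency of these conditions follows known arguments, which we include. To our knowledge, their necessity is new in this generality. For $k=1$ and affine functions, connectedness of sublevel sets is the two-piece property of Banchoff \cite{Banchoff}, whose relation to local minima is familiar from the theory of tight embeddings \cite{Kuiper}. The main step is Lemma~\ref{lem_generic}: hidden convexity with $k$ constraints allows a single perturbation to remove all ties between minimizers in a $k$-parameter family of problems. The resulting minimizers are then used to fill in spheres.

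Section~2 collects the tools. Section~3 contains the characterization and examples. Section~4 gives a Helly-type theorem, a second-order test on manifolds, an extension of the theorem of \cite{TH}, and the exact thresholds for real flag manifolds. We close with some remarks.

\section{Preliminaries}

Throughout, $d$ is the metric of $X$, functions on $X$ carry the supremum norm, and $\overline{\CC}$ is the uniform closure of $\CC$. We put
$$
\Delta_k:=\Big\{\lambda\in\R^{k+1}_+:\ \sum_{i=0}^k\lambda_i=1\Big\},
\qquad f_\lambda:=\sum_{i=0}^k\lambda_if_i .
$$
A space $Z$ is \emph{$r$-connected} if, for $0\le j\le r$, every continuous map from the sphere $S^j$ to $Z$ extends continuously to the closed unit ball of $\R^{j+1}$. The empty set counts as connected and as $r$-connected for every $r$. For a convex set $G$, we denote its relative boundary by $\partial G$. We use \cite{Rockafellar} for facts about faces and relative interiors.

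\medskip
The following equivalences are standard. We give the short proof.

\begin{lemma}\label{lem_alt}
For a class $\CC$ and $k\ge1$, the following statements, each required for all $f_0,\ldots,f_k\in\CC$, are equivalent.
\begin{enumerate}
\item[(a)] ${\rm U}(f_0,\ldots,f_k)$ is convex.
\item[(b)] If $\bigcap_{i=0}^k[f_i<0]=\emptyset$, then $f_\lambda\ge0$ on $X$ for some $\lambda\in\Delta_k$.
\item[(c)] If $\bigcap_{i=1}^k[f_i<0]\neq\emptyset$ and $f_0\ge0$ wherever $f_1,\ldots,f_k\le0$, then $f_0+\sum_{i=1}^k\mu_if_i\ge0$ on $X$ for some $\mu\in\R^k_+$.
\end{enumerate}
\end{lemma}

\begin{proof}
Separating the upper image from $-\operatorname{int}\R^{k+1}_+$ shows that (a) implies (b). Assume (b), and let $y$ belong to the convex hull of the upper image. For $\varepsilon>0$, no convex combination of the functions $f_i-y_i-\varepsilon$ is nonnegative on $X$, so they have a common negative point. By compactness, $y$ belongs to the upper image. This proves (a).

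Under the hypotheses of (c), statement (b) gives $f_\lambda\ge0$, and the Slater point forces $\lambda_0>0$. Thus (b) implies (c). Conversely, (c) also holds for fewer constraints, since we may append the constant $-1$. Given a family without a common negative point, take a minimal such subfamily, say $f_0,\ldots,f_r$. For small $\varepsilon>0$, (c) applies to $f_0,f_1+\varepsilon,\ldots,f_r+\varepsilon$ and gives $f_\lambda\ge-\varepsilon$ for some $\lambda\in\Delta_k$. Letting $\varepsilon\to0$ proves (b).
\end{proof}

Next, let $B\subset\R^N$ be nonempty, compact and convex, and let $B_a$ be the set of minimizers of $\langle a,\cdot\rangle$ on $B$. We need a form of a theorem of Anderson and Klee \cite{AK}.

\begin{lemma}\label{lem_AK}
If $N\ge k+1$, then $\Sigma:=\{a\in\R^N:\ \dim B_a\ge k+1\}$ is covered by countably many Lipschitz images of $\R^{N-k-1}$.
\end{lemma}

\begin{proof}
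Let $P$ be the metric projection onto $B$. The map $\Psi(v):=P(v)-v$ is Lipschitz and equals $a$ on $B_a-a$. If $a\in\Sigma$, some coordinate projection of $B_a-a$ to $\R^{k+1}$ has interior points. Hence $B_a-a$ meets one of the countably many affine subspaces obtained by fixing $k+1$ coordinates at rational values. The images of these subspaces under $\Psi$ cover $\Sigma$.
\end{proof}

We will also use the Knaster--Kuratowski--Mazurkiewicz (KKM) lemma. It says that closed sets $E_0,\ldots,E_k\subset\Delta_k$ have a common point if every $\lambda\in\Delta_k$ belongs to some $E_i$ with $\lambda_i>0$. Finally, if $t\mapsto u_t\in C(X)$ is continuous and each $u_t$ has a unique minimizer, then that minimizer depends continuously on $t$, because $X$ is compact.

\section{Convexity of Upper Images}

We begin with a variational principle with parameters. Baire category proofs of such principles are known under convexity assumptions; see \cite{DP}. Here the number of parameters is matched to the number of constraints.

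\begin{lemma}\label{lem_generic}
Let $\CC$ be a localizing class in which every $k+1$ functions have a convex upper image. Let $T\subset\R^k$ and let $u_t\in\CC$ for $t\in T$. Suppose that $T$ is a countable union of compact sets, on each of which there is a finite representation
\begin{equation}\label{eq_family}
u_t=\sum_{i=1}^p\theta_i(t)h_i,\qquad h_i\in\CC,\quad \theta_i\ge0\ \text{Lipschitz}.
\end{equation}
Then the functions $w\in\overline{\CC}$ such that $u_t+w$ has a unique minimizer for every $t\in T$ form a dense $G_\delta$ subset of $\overline{\CC}$.
\end{lemma}

\begin{proof}
By Baire's theorem, we may assume that $T$ is compact and that \eqref{eq_family} holds on $T$. For $\varepsilon>0$, let $W_\varepsilon$ consist of those $w\in\overline{\CC}$ for which the set of minimizers of $u_t+w$ has diameter less than $3\varepsilon$ for every $t\in T$. It suffices to show that $W_\varepsilon$ is open and dense. Its complement is closed, since $T$ and $X$ are compact and limits of minimizers are minimizers.

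To prove density, fix $w_0\in\CC$. Since $\CC$ is localizing, we can choose $g_1,\ldots,g_q\in\CC$ such that the sets $[g_j<0]$ cover $X$ and have diameter less than $\varepsilon$. Extend this list to $g_1,\ldots,g_N\in\CC$, with $N\ge k+1$, so that it includes $w_0,h_1,\ldots,h_p$. Set
$$
G:=(g_1,\ldots,g_N),\qquad B:=\conv G(X).
$$
For $a\in\R^N$, let $X_a:=G^{-1}(B_a)$ be the set of minimizers of $\langle a,G(\cdot)\rangle$.

\medskip
Suppose that all coordinates of $a$ are positive and that $\dim B_a\le k$. We claim that
\begin{equation}\label{eq_face}
B_a\subset G(X).
\end{equation}
Choose vectors $b_1,\ldots,b_k$ spanning the linear space parallel to $B_a$, and put $b_0:=-(b_1+\cdots+b_k)$. After scaling these vectors, we have $a+b_i\in\R^N_+$. The $k+1$ functions $\langle a+b_i,G(\cdot)\rangle$ then belong to $\CC$, so their upper image is convex. Consequently, for each $z\in B_a$ there is $x\in X$ with
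\begin{equation}\label{eq_dom}
\langle a+b_i,G(x)-z\rangle\le0,\qquad i=0,\ldots,k.
\end{equation}
The left-hand sides add up to $(k+1)\langle a,G(x)-z\rangle$, which is nonnegative. Hence $G(x)\in B_a$ and equality holds throughout \eqref{eq_dom}. The vector $G(x)-z$ therefore lies in the span of the $b_i$ and is orthogonal to each of them. Thus $G(x)=z$, proving \eqref{eq_face}.

\medskip
For the same $a$, we next show that
\begin{equation}\label{eq_diam}
\operatorname{diam}X_a\le2\varepsilon .
\end{equation}
Let $x,x'\in X_a$, and let $L$ be the segment joining $G(x)$ and $G(x')$. Define
$$
O:=\{z\in L:\ z_j<0\text{ and }g_j(x)<0\text{ for some }j\le q\},
$$
and define $O'$ in the same way using $x'$. These sets are open in $L$ and contain $G(x)$ and $G(x')$, respectively. By \eqref{eq_face}, every $z\in L$ belongs to $G(X)$, so $z_j<0$ for some $j\le q$. The same coordinate must be negative at an endpoint of $L$. Hence $O\cup O'=L$. As $L$ is connected, $O\cap O'$ contains a point, which has the form $G(x'')$. By the choice of $g_1,\ldots,g_q$, we get $d(x,x'')<\varepsilon$ and $d(x',x'')<\varepsilon$. This proves \eqref{eq_diam}.

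\medskip
Finally, write $u_t+w_0=\langle a(t),G(\cdot)\rangle$, where $a:T\to\R^N_+$ is Lipschitz. By Lemma~\ref{lem_AK}, the set $\Sigma-a(T)$ is covered by countably many Lipschitz images of
$$
\R^{N-k-1}\times T\subset\R^{N-1}.
$$
It therefore has Lebesgue measure zero in $\R^N$. Choose an arbitrarily small vector $c$ with positive coordinates outside this set. Then \eqref{eq_diam} applies to $a(t)+c$ for every $t\in T$, and so $w_0+\langle c,G(\cdot)\rangle\in W_\varepsilon$. Since $\CC$ is dense in $\overline{\CC}$, so is $W_\varepsilon$.
\end{proof}

We are now ready for the characterization.

\begin{theorem}\label{thm_main}
Let $\CC$ be a localizing class on a compact metric space $X$, and let $k\ge1$. The following conditions are equivalent.
\begin{enumerate}
\item[(i)] ${\rm U}(f_0,\ldots,f_k)$ is convex for all $f_0,\ldots,f_k\in\CC$.
\item[(ii)] The set $[f<0]$ is $(k-1)$-connected for every $f\in\CC$.
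\item[(iii)] The set $\bigcap_{i=1}^k[f_i<0]$ is connected for all $f_1,\ldots,f_k\in\CC$.
\item[(iv)] For all $f_1,\ldots,f_k\in\CC$, every local minimizer of $\max\{f_1,\ldots,f_k\}$ is a global minimizer.
\item[(v)] For all $f_0,\ldots,f_k\in\CC$ and $\varepsilon>0$, there is $w\in\overline{\CC}$ with $\|w\|<\varepsilon$ such that $f_\lambda+w$ has a unique minimizer for every $\lambda\in\Delta_k$.
\end{enumerate}
Each condition is also equivalent to the S-lemma with $k$ constraints, as stated in Lemma~\ref{lem_alt}\textnormal{(c)}.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(v). Identify $\Delta_k$ with a subset of $\R^k$ and apply Lemma~\ref{lem_generic} to $u_\lambda=f_\lambda$.

\medskip
(i)$\Rightarrow$(ii). Let $0\le j\le k-1$ and let $\gamma:S^j\to[f<0]$ be continuous. Let $D$ be the open unit ball of $\R^{j+1}\subset\R^k$. For $t\in D\setminus\{0\}$, set
$$
\xi(t):=\gamma(t/\|t\|),\qquad
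\Gamma(t):=\big\{x\in[f<0]:\ \|t\|\,d(x,\xi(t))<1-\|t\|\big\}.
$$
Let $\xi(0)$ be any point of $\gamma(S^j)$, and put $\Gamma(0):=[f<0]$. Then $\xi(t)\in\Gamma(t)$, and $\Gamma(t)=[f<0]$ for all small $t$.

We claim that for each $t_0\in D$ there is $g\in\CC$ such that, for all $t$ near $t_0$,
\begin{equation}\label{eq_trap}
g(\xi(t))<-1\qquad\text{and}\qquad g>1\ \text{ on }X\setminus\Gamma(t).
\end{equation}
If $t_0\ne0$, choose $h\in\CC$ with $\xi(t_0)\in[h<0]\subset\Gamma(t_0)$, and scale it so that $h(\xi(t_0))\le-4$. Then $g:=h+2$ satisfies \eqref{eq_trap} at $t_0$. The compact set $\{g\le1\}$ remains inside $\Gamma(t)$ for nearby $t$, and $\xi$ is continuous at $t_0$, so \eqref{eq_trap} persists. If $t_0=0$, take $g:=cf+2$, where $c>0$ is so large that $cf\le-4$ on $\gamma(S^j)$.

For fixed $t$, the conditions \eqref{eq_trap} are preserved under convex combinations of $g$. A smooth, locally finite partition of unity on $D$ therefore gives functions $u_t\in\CC$ satisfying \eqref{eq_trap} for every $t\in D$. On each closed ball contained in $D$, this family has the form \eqref{eq_family}. By Lemma~\ref{lem_generic}, there is $w$ with $\|w\|<1$ such that each $u_t+w$ has a unique minimizer $s(t)$. The map $s:D\to X$ is continuous.

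By \eqref{eq_trap}, the function $u_t+w$ is negative at $\xi(t)$ and positive outside $\Gamma(t)$. Hence $s(t)\in\Gamma(t)\subset[f<0]$, and
$$
d\big(s(t),\gamma(t/\|t\|)\big)<\frac{1-\|t\|}{\|t\|}\qquad(t\ne0).
$$
Thus $s$ and $\gamma$ together define a continuous map from the closed ball to $[f<0]$. This proves (ii).

\medskip
(ii)$\Rightarrow$(i) and (v)$\Rightarrow$(i). These are selection arguments in the spirit of \cite{Horvath,CDRS}. We verify Lemma~\ref{lem_alt}(b). Suppose that $\min_Xf_\lambda<0$ for all $\lambda\in\Delta_k$. By compactness, there is $\eta>0$ such that $\min_Xf_\lambda<-2k\eta$ for all $\lambda$. We construct a continuous map $s:\Delta_k\to X$ with
\begin{equation}\label{eq_section}
f_\lambda(s(\lambda))<0\qquad\forall\,\lambda\in\Delta_k.
\end{equation}
Under (v), take $\varepsilon=\eta$ and let $s(\lambda)$ minimize $f_\lambda+w$.

Under (ii), triangulate $\Delta_k$ so finely that $\|f_\lambda-f_\mu\|\le\eta$ whenever $\lambda$ and $\mu$ lie in one simplex. We define $s$ successively on the $j$-skeletons so that
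$$
f_\lambda(s(\lambda))<-2(k-j)\eta\quad\text{on the $j$-skeleton}.
$$
At each vertex $\lambda$, choose a minimizer of $f_\lambda$. Given a $(j+1)$-simplex with $j\le k-1$, fix a point $\mu$ in it. Its boundary is mapped into
$$
\big[f_\mu+(2(k-j)-1)\eta<0\big].
$$
By (ii), the map extends over the simplex with values in this set. The extension satisfies the required bound for $j+1$. At $j=k$ we obtain \eqref{eq_section}.

In either case, let $\kappa:=\max_\lambda f_\lambda(s(\lambda))<0$. The closed sets $E_i:=\{\lambda: f_i(s(\lambda))\le\kappa\}$ satisfy the hypothesis of the KKM lemma. If $\lambda$ belongs to all of them, then every $f_i$ is negative at $s(\lambda)$. This proves (i).

\medskip
(i)$\Rightarrow$(iv). Let $\bar x$ be a local minimizer of $\varphi:=\max_if_i$. We may assume that $\varphi(\bar x)=0$. Choose $f_0\in\CC$ such that $\bar x\in[f_0<0]$ and $\varphi\ge0$ on $[f_0<0]$. The functions $f_0,\ldots,f_k$ have no common negative point, so $f_\lambda\ge0$ for some $\lambda\in\Delta_k$. Evaluation at $\bar x$ gives $\lambda_0=0$. Hence $\varphi\ge f_\lambda\ge0$ on $X$.

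\medskip
(iv)$\Rightarrow$(iii). Suppose that $[\varphi<0]$, where $\varphi:=\max_if_i$, is a union of disjoint nonempty open sets $Z_1$ and $Z_2$. We may assume that $Z_1$ contains a global minimizer $\bar x$ of $\varphi$. Choose $g\in\CC$ with $\bar x\in[g<0]\subset Z_1$. Then $g\ge0$ on $\overline{Z_2}$, and $\varphi\ge0$ on $\overline{Z_2}\setminus Z_2$. For small $\varepsilon>0$, the minimum of
$$
\varphi+\varepsilon g=\max_i(f_i+\varepsilon g)
$$
over $\overline{Z_2}$ is negative and is therefore attained in $Z_2$. This local minimum is at least $\varphi(\bar x)>\varphi(\bar x)+\varepsilon g(\bar x)$, contradicting (iv).

\medskip
(iii)$\Rightarrow$(i). We use the connectedness argument of \cite{Wu}. Suppose that $f_0,\ldots,f_r$ have no common negative point, where $1\le r\le k$. For $\theta\in[0,1]$, put
$$
Z_\theta:=[(1-\theta)f_0+\theta f_1<0]\cap\bigcap_{i=2}^r[f_i<0].
$$
Each $Z_\theta$ is connected and lies in the union of the disjoint open sets $Z_0$ and $Z_1$. If every $Z_\theta$ were nonempty, the sets $\{\theta:Z_\theta\cap Z_0\ne\emptyset\}$ and $\{\theta:Z_\theta\cap Z_1\ne\emptyset\}$ would partition $[0,1]$ into two nonempty open sets. Hence some $Z_\theta$ is empty, and we may replace $f_0,f_1$ by one convex combination. Repeating this step proves Lemma~\ref{lem_alt}(b).
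\end{proof}

\begin{corollary}\label{cor_ladder}
Under the equivalent conditions of Theorem~\ref{thm_main}, the space $X$ is $(k-1)$-connected and has a base of $(k-1)$-connected open sets. Moreover, for $1\le r\le k$ and $f_1,\ldots,f_r\in\CC$, the set $\bigcap_{i=1}^r[f_i<0]$ is $(k-r)$-connected.
\end{corollary}

\begin{proof}
The first assertion and the case $r=1$ follow from (ii). Let $r\ge2$, and let $\gamma$ map a sphere of dimension at most $k-r$ into the intersection. Choose $\varepsilon>0$ such that $[f_r+\varepsilon<0]$ contains the image of $\gamma$, and let $X'\subset[f_r<0]$ be the closure of this set.

Suppose that $g_1,\ldots,g_k\in\CC$ have no common negative point in $X'$. Lemma~\ref{lem_alt}(b) gives $\lambda_0(f_r+\varepsilon)+\sum_{i=1}^k\lambda_ig_i\ge0$ on $X$, and necessarily $\lambda_0<1$. Hence a convex combination of the $g_i$ is nonnegative on $X'$. The restriction of $\CC$ to $X'$ is therefore a localizing class satisfying Theorem~\ref{thm_main} with $k-1$. By induction on $r$, the map $\gamma$ extends to the ball with values in $X'\cap\bigcap_{i<r}[f_i<0]$.
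\end{proof}

The first example identifies the origin of the classical thresholds. The second shows that the localizing assumption cannot be dropped.

\begin{example}\label{ex_forms}
Let $\mathbb K$ be $\R$, $\mathbb C$ or $\mathbb H$, let $n\ge2$, and let $X$ be the projective space $\mathbb KP^{n-1}$. The Rayleigh quotients of Hermitian matrices form a class. It is localizing because it contains $1-\varepsilon-|a^*x|^2$, where $a$ and $x$ are unit vectors. If $f$ has $j\ge1$ negative eigenvalues, then $[f<0]$ deformation retracts onto $\mathbb KP^{j-1}$. Hence (ii) holds exactly for $k\le\dim_\R\mathbb K$, which gives the thresholds two, three and five.

The obstruction does not depend on the functions being quadratic. By Corollary~\ref{cor_ladder}, no localizing class on a space that is not simply connected satisfies the S-lemma with two constraints. This applies to $\R P^{n-1}$, to ${\rm SO}(n)$, and to tori.
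\end{example}

\begin{example}
Let $X\subset\R^2$ consist of the unit circle and the origin, and let $\CC$ be the class of affine functions. Any two linear functions on $\R^2$ are both nonpositive in some nonzero direction. Moving in that direction shows that two members of $\CC$ have the same upper image on $X$ as on the closed disk. Thus (i) holds for $k=1$, although $X$ is disconnected. Here $\CC$ separates points, but it is not localizing at the origin.
\end{example}

\section{Applications}

Our first application is a Helly-type theorem. In $n$ variables, hidden convexity with $n$ constraints already implies hidden convexity with any number of constraints.

\begin{theorem}\label{thm_helly}
Let $\CC$ be a localizing class on a compact set $X\subset\R^n$. Suppose that every $n+1$ members of $\CC$ have a convex upper image. Then so does every finite subfamily of $\CC$. Moreover, for all $x,y\in X$ and $\theta\in[0,1]$, there is $z\in X$ such that
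$$
f(z)\le\theta f(x)+(1-\theta)f(y)\qquad\forall f\in\CC .
$$
The number $n+1$ cannot be reduced.
\end{theorem}

\begin{proof}
We use Kuratowski's extension theorem \cite{Kuratowski}. If a nonempty separable metric space $Z$ is $(n-1)$-connected and has a base of $(n-1)$-connected open sets, then every continuous map from a closed subset of $\R^n$ to $Z$ extends to $\R^n$.

By Theorem~\ref{thm_main}, this applies to each nonempty $Z=[f<0]$. Given $\gamma:S^j\to Z$, with $j$ arbitrary, extend the inclusion $\gamma(S^j)\to Z$ to $\R^n$. Then $\gamma$ factors through $\R^n$ and so extends to the ball. Thus (ii), and hence (i), holds for every $k$. The closed sets $\{z:f(z)\le\theta f(x)+(1-\theta)f(y)\}$, $f\in\CC$, now have the finite intersection property, and compactness gives $z$.

For sharpness, take the affine functions on $S^{n-1}$. Their strict sublevel sets are empty, contractible, or the whole sphere. Hence the upper image is always convex for $n$ functions, but not for $n+1$.
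\end{proof}

On a manifold, the characterization becomes a second-order test. For two or more constraints, the test is pointwise.

\begin{theorem}\label{thm_morse}
Let $X\subset\R^N$ be a compact connected smooth submanifold without boundary. Let $\CC$ be a localizing class of smooth functions on $X$ that contains the affine functions. The conditions of Theorem~\ref{thm_main} hold if and only if, for every $f\in\CC$, each nondegenerate critical point of Morse index less than $k$ is a global minimizer.

For $k\ge2$, they hold if and only if no $f\in\CC$ has a nondegenerate critical point whose index belongs to $\{1,\ldots,k-1\}$.
\end{theorem}

\begin{proof}
Assume the conditions of Theorem~\ref{thm_main}. Let $p$ be a nondegenerate critical point of $f$ with index $j<k$ and $f(p)=0$. If $j=0$, then (iv) applies. Otherwise, choose local coordinates $(u,v)$, with $u\in\R^j$, that are given by affine functions vanishing at $p$ and in which
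$$
f=-\|u\|^2+\|v\|^2+o(\|u\|^2+\|v\|^2).
$$
Choose linear forms $\ell_0,\ldots,\ell_j$ in $u$ with $\max_i\ell_i\ge\|u\|$. Then $p$ is a local minimizer of $\max_i(f+\ell_i)$. Since $j+1\le k$, it is global by (iv). Lemma~\ref{lem_alt}(b) gives $f+\ell\ge0$ on $X$ for a convex combination $\ell$ of the $\ell_i$. Differentiating at $p$ gives $\ell=0$. Hence $f\ge0$, contradicting $j\ge1$. This proves the necessity of both conditions.

\medskip
Conversely, we first show that either condition forces a Morse function $f\in\CC$ to have exactly one critical point of index less than $k$. Both exclude the indices $1,\ldots,k-1$. Under the first condition, two distinct local minimizers $p,q$ would both be global. Choose $g\in\CC$ that is negative at $p$ and nonnegative near $q$. For small $\varepsilon>0$, the function $f+\varepsilon g$ has a nondegenerate local minimizer near $q$ that is not global, a contradiction. Under the second condition, the Morse cell complex of the connected manifold $X$ has no $1$-cells, and hence has only one $0$-cell.

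By Morse theory \cite[\S3]{Milnor}, each nonempty set $\{f\le c\}$, with $c$ a regular value, is homotopy equivalent to a complex with one $0$-cell and no other cells of dimension less than $k$. It is therefore $(k-1)$-connected.

Now let $f\in\CC$ be arbitrary and let $\gamma:S^j\to[f<0]$, with $j<k$. By Sard's theorem, $f+\ell$ is a Morse function for almost every linear $\ell$. For small such $\ell$, there is a regular value $c$ with
$$
\gamma(S^j)\subset\{f+\ell\le c\}\subset[f<0].
$$
Thus $\gamma$ extends to the ball, and (ii) holds.
\end{proof}

\begin{example}
Let $\mathcal K$ be a convex cone of symmetric $n\times n$ matrices containing $0$, and let $n,k\ge2$. On the unit sphere, consider all functions $x^\top Ax+b^\top x+c$ with $A\in\mathcal K$. Every $k+1$ of them have a convex upper image if and only if the least eigenvalue of each $A\in\mathcal K$ has multiplicity at least $k+1$. Thus a dimension condition of the kind used in \cite{JL} is necessary for this class.

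Indeed, the Hessian at a critical point $p$ is the restriction of $2(A-\mu I)$ to $p^\perp$, and every pair $(p,\mu)$ occurs for some $b$. Theorem~\ref{thm_morse} therefore asks that the least eigenvalue of $A$ restricted to each hyperplane have multiplicity at least $k$. Let $r$ be the multiplicity for $A$ itself. The requirement holds if $r\ge k+1$. If $2\le r\le k$, it fails for $p$ in the least eigenspace. If $r=1$, it fails for $p$ orthogonal to that eigenspace.
\end{example}

We next specialize to affine functions. Let $X\subset\R^N$ be a compact set with at least two points, all of which are extreme in $B:=\conv X$. If $O$ is an open neighborhood of $x\in X$, then $x\notin\conv(X\setminus O)$. By separation, the affine functions form a localizing class.

Let $\delta(X)$ be the least dimension of a face of $B$ with more than one point, where $B$ itself counts as a face. If $G$ is a face of this dimension, all its proper faces are points. Hence
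\begin{equation}\label{eq_minface}
X\cap G=\partial G .
\end{equation}
Parts (a) and (b) below use classical arguments about faces; compare \cite{Dubins,DGW}. Part (c) extends the theorem of \cite{TH}, which corresponds to $X=\{xx^\top:\|x\|=1\}$ and $\delta(X)=2$.

\begin{proposition}\label{prop_faces}
Let $X$ be as above, put $\delta:=\delta(X)$, and let $F$ denote an affine map $\R^N\to\R^m$.
\begin{enumerate}
\item[(a)] The set $F(X)+\R^m_+$ is convex for every $F$ if and only if $m\le\delta$.
\item[(b)] If $m<\delta$, then $F(X)=F(B)$. If $m=\delta$, then each point of $F(B)\setminus F(X)$ belongs to $F(G)$ for a face $G$ of dimension $\delta$.
\item[(c)] If $m\le\delta+1$, then $S:=\{tF(x):t\ge0,\ x\in X\}+\R^m_+$ is convex if and only if either $\langle\lambda,F\rangle\ge0$ on $X$ for some $\lambda\in\R^m_+\setminus\{0\}$, or all components of $F$ are negative at some point of $X$.
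\end{enumerate}
\end{proposition}

\begin{proof}
Let $y\in F(B)$, let $z$ be an extreme point of $B\cap F^{-1}(y)$, and let $G$ be the face containing $z$ in its relative interior. Extremality shows that $F$ is injective on the affine hull of $G$, so $\dim G\le m$. This proves (b). If $m=\dim G=\delta$, the ray $y-\R_+(1,\ldots,1)$ meets $F(\partial G)\subset F(X)$. Thus $F(X)+\R^m_+=F(B)+\R^m_+$ whenever $m\le\delta$.

Conversely, suppose that $m\ge2$ and all the upper images in (a) are convex. Let $G=B\cap\{h=0\}$, where $h$ is affine and nonnegative on $B$, and let $z\in G$. For each $r\in\mathbb N$ there is $x^r\in X$ with
$$
F(x^r)+rh(x^r)(1,\ldots,1)\le F(z).
$$
Any cluster point $x$ belongs to $X\cap G$ and satisfies $F(x)\le F(z)$. Thus convexity of all upper images passes to $X\cap G$. By iteration it passes to every face, exposed or not. For a face of dimension $\delta$, the set \eqref{eq_minface} is a $(\delta-1)$-sphere, and Theorem~\ref{thm_main} shows that it is $(m-2)$-connected. Hence $m\le\delta$.

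\medskip
In (c), necessity follows by separation, and a common negative point gives $S=\R^m$. Suppose that $\lambda$ exists. Let $\widehat B$ be the closed pointed cone generated by $B\times\{1\}$, and let $\widehat F$ be the linear map with $\widehat F(z,1)=F(z)$. It suffices to show that every $y\in\widehat F(\widehat B)$ belongs to $S$.

The fiber of $\widehat F$ in $\widehat B$ over $y$ is closed and contains no line, so it has an extreme point. This point lies in the relative interior of a face $\widehat G$ on whose span $\widehat F$ is injective. If $\dim\widehat G\le1$, then $y\in S$. Otherwise, $\dim\widehat G=\delta+1=m$. Since $\langle\lambda,\widehat F\rangle\ge0$ on $\widehat G$, the ray $y-\R_+(1,\ldots,1)$ leaves $\widehat F(\widehat G)$ and so meets its boundary. By \eqref{eq_minface}, that boundary consists of points $tF(x)$ with $t\ge0$ and $x\in X$. Hence $y\in S$.
\end{proof}

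We finish with the thresholds for upper images and joint ranges on real flag manifolds. Many classical cases are known \cite{AP,AT,Brickman,LT,RSW,Tam}, as are related exactness results for convex relaxations \cite{CDRS,SX}. The following argument treats every orbit, including those of exceptional type, and gives the sharp number for each.

Let $\mathfrak g=\mathfrak k\oplus\mathfrak p$ be a Cartan decomposition of a real semisimple Lie algebra without compact ideals; see \cite[Chapter~VI]{Knapp}. The compact connected group $K:=\exp(\operatorname{ad}\mathfrak k)$ acts orthogonally on $\mathfrak p$. Its orbits are the real flag manifolds in their standard embeddings. Fix a maximal abelian subspace $\mathfrak a\subset\mathfrak p$ and simple restricted roots $\Pi$. Let $m_\alpha$ be the multiplicity of $\alpha$, with $m_{2\alpha}=0$ if $2\alpha$ is not a root. Each orbit contains exactly one \emph{dominant} element, that is, one $x\in\mathfrak a$ with $\alpha(x)\ge0$ for all $\alpha\in\Pi$.

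For $I\subset\Pi$, the root spaces of the roots in the span of $I$ generate a semisimple algebra $\mathfrak k_I\oplus\mathfrak p_I$, with connected group $K_I\subset K$ and Weyl group $W_I$. For $x\in\mathfrak a$, the set $K_Ix$ is a translate of a $K_I$-orbit in $\mathfrak p_I$. If $I$ is connected in the Dynkin diagram, every nonzero orbit affinely spans $\mathfrak p_I$. If $I=\{\alpha\}$, these orbits are spheres and $\dim\mathfrak p_I=1+m_\alpha+m_{2\alpha}$. We use two known facts, valid also for each of these subalgebras.
\begin{enumerate}
\item[(F1)] If $a$ and $x$ are dominant, the maximizers of $\langle a,\cdot\rangle$ on $Kx$ form the set $K_Ix$, where $I=\{\alpha\in\Pi:\alpha(a)=0\}$; see \cite{DKV,BGH}.
\item[(F2)] The sum of the mod $2$ Betti numbers of $Kx$ is the cardinality of the Weyl group orbit of $x\in\mathfrak a$; see \cite{BS,DKV}.
\end{enumerate}

\begin{theorem}\label{thm_orbits}
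Let $x\ne0$ be dominant, let $X:=Kx$, and put
\begin{equation}\label{eq_delta}
\delta:=\min\{1+m_\alpha+m_{2\alpha}:\ \alpha\in\Pi,\ \alpha(x)>0\}.
\end{equation}
Every $m$ linear functions on $X$ have a convex upper image if and only if $m\le\delta$. The same threshold holds for the joint range, unless the minimum in \eqref{eq_delta} is attained at an isolated node of the Dynkin diagram. In that case, the joint range is always convex if and only if $m\le\delta-1$.
\end{theorem}

\begin{proof}
Since $X$ lies on a sphere, Proposition~\ref{prop_faces} applies. Put $B_I:=\conv K_Ix$. Iterating (F1) shows that the faces of $B$ are the sets $gB_I$, with $g\in K$ and $I\subset\Pi$. The face $B_I$ has more than one point exactly when $\alpha(x)>0$ for some $\alpha\in I$. It then contains the face $B_{\{\alpha\}}$, which is a ball of dimension $1+m_\alpha+m_{2\alpha}$ with dominant center
$$
c_\alpha:=x-\tfrac12\alpha(x)\alpha^\vee ,
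$$
where $\alpha^\vee$ is the coroot. Hence $\delta(X)=\delta$, and every face of dimension $\delta$ is a conjugate of such a ball.

By Proposition~\ref{prop_faces}, it remains to consider joint ranges with $m=\delta$. If an isolated node $\alpha$ attains the minimum, then $\mathfrak k_{\{\alpha\}}\oplus\mathfrak p_{\{\alpha\}}$ is an ideal. The orthogonal projection of $X$ to $\mathfrak p_{\{\alpha\}}\cong\R^\delta$ is a sphere and is not convex.

\medskip
Now assume that no isolated node attains the minimum. Suppose that $F:\mathfrak p\to\R^\delta$ is linear and $y\in F(B)\setminus F(X)$. By Proposition~\ref{prop_faces}(b), there is a minimizing root $\alpha$ for which
$$
\Omega:=\{g\in K:\ y\in F(gB_{\{\alpha\}})\}
$$
is nonempty. This set is closed. For $g\in\Omega$, the fiber $F^{-1}(y)$ meets the ball $gB_{\{\alpha\}}$ but misses its boundary. Therefore $F$ maps the affine hull of this ball bijectively onto $\R^\delta$, and the intersection is a single relative interior point $z(g)$. It follows that $\Omega$ is open and $z$ is continuous. Since $K$ is connected, $\Omega=K$.

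Choose a node $\beta$ adjacent to $\alpha$, and set
$$
I:=\{\alpha,\beta\},\qquad Y:=B_I\cap F^{-1}(y).
$$
The point $y$ is interior to $F(B_I)$, so the fiber meets the relative interior of $B_I$. Also, $\dim B_I=\dim\mathfrak p_I\ge\delta+2$. Thus $\partial Y=\partial B_I\cap F^{-1}(y)$ is homeomorphic to a sphere of positive dimension.

By (F1), $\partial Y$ is the union of the compact sets
$$
Y_\alpha:=F^{-1}(y)\cap K_IB_{\{\alpha\}},\qquad
Y_\beta:=F^{-1}(y)\cap K_IB_{\{\beta\}} .
$$
We claim that they are disjoint. If $\beta(x)=0$, then $B_{\{\beta\}}=\{x\}$ and $Y_\beta=\emptyset$. Otherwise, $\beta(c_\alpha)>0=\beta(c_\beta)$, so the dominant centers $c_\alpha$ and $c_\beta$ are not conjugate. Balls from the two families are therefore distinct faces. They can meet only in a point of $X$, and $F^{-1}(y)$ misses $X$. This proves the claim. By connectedness, $\partial Y=Y_\alpha=z(K_I)$.

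Finally, the point $z(g)$ determines the face $gB_{\{\alpha\}}$, and conversely. For $g\in K_I$, the same holds for its center $gc_\alpha$. Indeed, $\alpha(c_\alpha)=0<\beta(c_\alpha)$, so by (F1) this face is the set of maximizers of $\langle gc_\alpha,\cdot\rangle$ on $B_I$. The continuous maps $g\mapsto z(g)$ and $g\mapsto gc_\alpha$ on the compact group $K_I$ thus have the same fibers. Hence $K_Ic_\alpha$ is homeomorphic to the sphere $\partial Y$. But by (F2), the sum of its mod $2$ Betti numbers is $|W_I|/2$, which is at least $3$ because $\alpha$ and $\beta$ are adjacent. This contradiction shows that $F(X)=F(B)$.
\end{proof}

\begin{example}
In each case below, the Dynkin diagram is connected and has at least two nodes. Hence every $\delta$ real linear functions on $X$ have a convex joint range, while some $\delta+1$ linear functions have a nonconvex upper image. Here $\nu=\dim_\R\mathbb K\in\{1,2,4\}$.
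\begin{center}
\begin{tabular}{l|c}
$X$ & $\delta$\\ \hline
Hermitian $n\times n$ matrices over $\mathbb K$ with a fixed nonscalar spectrum, $n\ge3$ & $\nu+1$\\
Octonionic Hermitian $3\times3$ matrices with a fixed nonscalar Jordan spectrum & $9$\\
Orthonormal $p$-frames in $\mathbb K^n$, $2\le p<n$ & $\nu(n-p+1)$\\
${\rm SO}(n)$, $n\ge3$ & $2$\\
Nonzero adjoint orbits of a compact connected simple group of rank $\ge2$ & $3$
\end{tabular}
\end{center}
\end{example}

\section{Concluding remarks}

For a localizing class on a compact metric space, the number of constraints for which hidden convexity holds is determined by the connectivity of the sublevel sets of single functions. The same number governs the S-lemma, the connectedness of feasible sets, nonglobal local minimizers, and uniqueness of Lagrangian minimizers after perturbation.

The characterization concerns all tuples from a class. A particular tuple may still have a convex upper image above the threshold, and Theorem~\ref{thm_main} does not decide when this happens. Compactness also matters: quadratic functions on $\R$ satisfy the S-lemma, although $\{x:1-x^2<0\}$ is disconnected. In that case connectedness is restored by dividing by $1+x^2$ and passing to the projective line. We leave open a characterization for noncompact domains that admit no such compactification.

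\end{document}
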